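\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\pD}{\pi^{\mathcal{D}}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\title{Offline Reinforcement Learning with Realizability Alone: No Choice of Functions Gives the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether offline reinforcement learning can reach the parametric sample complexity $\epsilon^{-2}$ when the data cover an optimal policy and the function class is only assumed to be realizable. We show that it cannot, whichever state-action functions of the environment and the behavior policy are assumed realizable, and however many. Every such assumption that does not depend on the names of the states requires order $\epsilon^{-3}$ trajectories. We also show that two functions, the primal and dual solutions of an entropy-regularized linear program, attain this order against every covered policy. The bounds agree in accuracy, coverage, and class size, up to logarithms and a polynomial in the horizon.
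\end{abstract}

\section{Introduction}
Offline reinforcement learning (RL) algorithms such as conservative Q-learning (CQL) \cite{kumar}, AlgaeDICE \cite{algae}, and OptiDICE \cite{optidice} fit a few functions of states and actions, typically values and density ratios, to logged data. Classical guarantees for such fitting need data that cover all policies and a function class that is closed under Bellman backups \cite{munos,chen19}. One would like to assume only that the data cover one good policy (\emph{single-policy concentrability}) and that the class contains the functions being fitted (\emph{realizability}). In this paper, we determine the statistical price of assuming so little.

Zhan et al.\ \cite{zhan} set the goal of making only a constant number of realizability assumptions. They showed that order $\epsilon^{-6}$ samples give an $\epsilon$-optimal policy when the primal and dual solutions of a regularized linear program (LP) are realizable. Other choices of functions have been tried since. The optimal value function and density ratio suffice under an action gap, but the bounds grow as the gap shrinks \cite{chen22,ozdaglar}. A soft Q-function and a Lagrange multiplier are used in \cite{uehara23}. The recent work \cite{liu} improves that analysis to $\epsilon^{-2}$, but for a regularized objective with a fixed regularization weight.

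For the return itself, the parametric order $\epsilon^{-2}$ is known under stronger assumptions. These include realizability of the value function of every candidate policy \cite{jiang,zhu}, various forms of completeness \cite{xie,rashidinejad,ozdaglar}, and realizability of the transition model \cite{uehara22}. This leaves open whether some better choice of realizable functions gives $\epsilon^{-2}$ under single-policy concentrability. We answer this question in the negative.

Existing lower bounds do not settle it, because they concern value functions. Foster et al.\ \cite{foster22} showed that value realizability is insufficient even when all policies are covered. Related bounds for policy evaluation from trajectories appear in \cite{jia}, and \cite{liu} shows that $Q^*$-realizability and completeness are insufficient under partial coverage. We borrow from these works the device of hiding latent structure behind randomly named states. In \cite{foster22,liu}, however, the optimal density ratio exposes the hidden partition, so no small class contains it. In contrast, our hard environment is so symmetric that no function of a state-action pair can expose what is hidden, unless its definition refers to state names.

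Our upper bound builds on the regularized LP of \cite{optidice,zhan}. Relative entropy to the log, which we use in a modified form, has served as the regularizer of this LP in \cite{peters,nachum,pattanaik}. We select a candidate by pairwise comparisons, as in \cite{bvft}, and compare policies through the Hellinger distance between trajectories, as in \cite{foster24}. The results are the following.
\begin{itemize}
\item We prove that every realizability assumption that is invariant under renaming states needs order $\epsilon^{-3}$ trajectories (Thm.~\ref{thm:lower}). This is our main result. It holds with two actions, logarithmic horizon, and infinitely many realizable functions. It persists if the learner also has a Bellman-complete class of Q-functions.
\item We give an LP for which the loss against any covered policy is controlled by the \emph{squared} Hellinger error of the estimated density ratio (Thm.~\ref{thm:perf}).
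\item We give an algorithm that needs $\tilde{\mathcal{O}}(\epsilon^{-3})$ trajectories when the two solutions of this LP are realizable (Thm.~\ref{thm:upper}). The best exponent over all such assumptions is therefore exactly three (Cor.~\ref{cor:tight}).
\end{itemize}

Section~\ref{sec:background} defines the setting and the algorithm, Section~\ref{sec:analysis} states the bounds, and Section~\ref{sec:conc} discusses what remains open. The longer proofs are in the Appendix.

\section{Background, Notation, and Algorithm}\label{sec:background}
We first fix notation for a Markov decision process (MDP) and say precisely what counts as a realizability assumption. We then describe the LP and the algorithm.

\subsubsection{(Episodic) Markov Decision Process}
\begin{itemize}
\item MDP setting: The finite state space $\mathcal{S}$ has $H$ disjoint layers and the action set $\mathcal{A}$ is finite. An episode starts at a random state $s_1$. Playing $a_h$ at $s_h$ gives a random reward $r_h\in[0,1]$ with mean $r(s_h,a_h)$ and a state $s_{h+1}\sim P(\cdot|s_h,a_h)$ in the next layer. All value functions vanish at step $H+1$.
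\item Return and occupancy: A policy $\pi$ may be randomized and history dependent. Its return is $J(\pi)=\E_\pi\sum_h r_h$, and $d^\pi(s,a)$ is the probability that it plays $a$ at $s$. An optimal policy is denoted by $\pi^*$.
\item Logged data: The learner has $n$ independent trajectories of a known Markov behavior policy $\pD$, with occupancy $\mu=d^{\pD}$. An \emph{instance} $I$ is an MDP together with $\pD$.
\item Coverage: The concentrability of $\pi$ is $C^\pi=\max_{s,a}d^\pi(s,a)/\mu(s,a)$, with $0/0=0$.
\item Shorthand: For a function of one logged trajectory, $\E$ is its mean and $\hat{\E}$ its sample average. For functions $v$ on states and $w$ on pairs, $v_h=v(s_h)$, $w_h=w(s_h,a_h)$, and $w_0=1$. Also $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $x^{\pm}=\max\{\pm x,0\}$.
\end{itemize}

\subsubsection{Realizability Assumptions}
An \emph{isomorphism} between two instances is a bijection of their states that preserves the layers, initial distribution, transitions, reward distributions, and behavior policy. Actions are not relabeled.

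\begin{definition}[Target]\label{def:target}
Let $\mathcal{Y}$ be any set. A \emph{target} $\Phi$ assigns to each instance $I$ a function $\Phi_I:\mathcal{S}\times\mathcal{A}\to\mathcal{Y}$ such that
\[
\Phi_{I'}(\varphi(s),a)=\Phi_I(s,a)\qquad\text{for every isomorphism }\varphi:I\to I'.
\]
The associated \emph{realizability assumption} is that the learner is given a finite class $\Theta$ of functions with $\Phi_I\in\Theta$.
\end{definition}

Examples are $Q^*$, the ratio $d^{\pi^*}/\mu$ with ties broken by action index, the solutions of the LPs in \cite{zhan}, soft Q-functions, and return distributions of $\pi^*$ or $\pD$. If a convex program has several solutions, the one of least norm is a target. Since $\mathcal{Y}$ is arbitrary, any collection of targets is again a target. The choice of $\Phi$ may depend on parameters such as $n$ and $\epsilon$, but not on $\Theta$ or on the sample.

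Some restriction like invariance is needed, since otherwise one real number could encode all of $P(\cdot|s,a)$. The stronger assumptions in the Introduction fall outside Definition~\ref{def:target}. The transition model has a second state as an argument, while completeness and all-policy realizability refer to each member of a given class.

\subsubsection{Regularized LP and Algorithm}
Fix a coverage level $C\ge1$, put $B=4C$, and fix $\alpha\in(0,1]$ with
\begin{equation}\label{eq:alpha}
H\alpha\log(1+B/\alpha^2)\le1 .
\end{equation}
In particular $H\alpha\le 1$. Define a strictly convex $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
\[
\psi'(x)=\alpha\log\Big(1+\frac{x}{\alpha^2}\Big)+H\Big(\frac{x}{2C}-1\Big)^{+}.
\]
The first term is entropic and the second is a soft cap on the density ratio. For a state $s$ of layer $h$ that $\pD$ can reach, let
\[
\inn_w(s)=\E[w_{h-1}\mid s_h=s],\qquad \out_w(s)=\sum_a\pD(a|s)w(s,a).
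\]
Let $w^*$ be the unique solution, on the support of $\mu$, of
\begin{equation}\label{eq:lp}
\max_{w\ge0}\ \sum_{h=1}^H\E[w_hr_h-\psi(w_h)]\qquad\text{s.t.}\quad \out_w(s)\le\inn_w(s)\ \ \forall s .
\end{equation}
Because the constraint is an inequality, $w\mu$ is the occupancy of a policy that is allowed to stop early. The dual solution is defined by the backward recursion
\begin{equation}\label{eq:dual}
v^*(s)=\max\Big\{0,\ \max_{a:\mu(s,a)>0}\big[r(s,a)-\psi'(w^*(s,a))+Pv^*(s,a)\big]\Big\}.
\end{equation}
Both functions are set to zero off the support of $\mu$. The pair $\theta^*=(v^*,w^*)$ is a target.

The algorithm receives a finite class $\Theta$ of pairs $(v,w)$ and clips them so that $v\in[0,H]$ and $w\in[0,B]$. By Lemma~\ref{lem:kkt} below, clipping leaves $\theta^*$ unchanged. For a candidate $\theta=(v,w)$ and a rival $\theta'=(v',w')$, put
\[
f=v-v',\qquad \rho_h=r_h+v_{h+1}-v_h-\psi'(w_h),\qquad \kappa_h=w_{h-1}-w_h .
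\]
The \emph{test statistics of $\theta$ against $\theta'$} are, for $h=1,\dots,H$,
\begin{gather*}
Z_{1,h}=(w'_h-w_h)\rho_h,\qquad Z_{2,h}=\kappa_hf_h,\\
Z_{3,h}=-\frac{w_hf_h^+\rho_h}{H},\qquad Z_{4,h}=\frac{w'_hf_h^-\rho_h}{H},\qquad Z_{5,h}=\frac{\kappa_h(f_h^+)^2}{H}.
\end{gather*}
Given a failure probability $\delta$, let $\ell=\log(20H|\Theta|^2/\delta)$. A candidate is \emph{accepted} if each of its statistics $Z$, against each rival in $\Theta$, satisfies
\begin{equation}\label{eq:accept}
\hat{\E}Z\le2\sqrt{\frac{\ell\,\hat{\E}Z^2}{n}}+\frac{15BH\ell}{n}.
\end{equation}
The algorithm takes any accepted $(v,w)$ and returns the policy $\pi_w(a|s)\propto\pD(a|s)w(s,a)$. It uses $\pD$ at states where the normalizer is zero, and everywhere if no candidate is accepted.

\section{Offline RL and Analysis}\label{sec:analysis}
We first relate the return of $\pi_w$ to the error in $w$. We then prove a lower bound for all targets, and finally show that the target $\theta^*$ meets it.

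\subsection{Performance with an Approximate Density Ratio}
Write $e^*=r+Pv^*-v^*$.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
We have $0\le v^*\le H$ and $0\le w^*\le B$. On the support of $\mu$,
\begin{enumerate}
\item $e^*\le\psi'(w^*)$, with equality where $w^*>0$;
\item $\out_{w^*}\le\inn_{w^*}$, with equality where $v^*>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:kkt}.
\end{IEEEproof}

\begin{theorem}[Performance against covered policies]\label{thm:perf}
For $w\ge0$, let $D(w)=\sum_h\E\big(\sqrt{w_h}-\sqrt{w^*_h}\big)^2$. Every policy $\pi$ with $C^\pi\le C$ satisfies
\[
J(\pi)-J(\pi_w)\le H\alpha\log(1+B/\alpha^2)+104\,H\,D(w).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:perf}.
\end{IEEEproof}

A total variation argument would give $\sqrt{D(w)}$ here. We avoid the square root because the soft cap starts at $2C$ rather than $C$, which leaves room for a change of measure that loses a factor of two.

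\subsection{Sample Complexity Lower Bound}
All our hard instances are one MDP under different namings of its states. Its parameters are positive integers $m,N,K$ and $L=H-2$, a gap $t\in(0,1/2]$, and $C\ge2$. For convenience its layers are numbered $0,\dots,L+1$. The actions are $\pm1$.

Layer $0$ has a single state and zero reward. There, action $-1$ leads to a chain with one state per layer and zero rewards. Action $+1$ \emph{enters} the main part at a uniformly random state of layer $1$. In each layer $1,\dots,L+1$, the main states are the tuples
\[
(j,i,z,x,o)\in[m]\times[N]\times[K]\times\{\pm1\}^L\times\{\pm1\}.
\]
We call $(j,i)$ the \emph{component}. At layer $h\le L$, action $a$ gives a Bernoulli reward of mean $(1+tao)/2$, replaces $x_h$ by $x_hao$, and redraws $o$ uniformly. The other coordinates do not change. At layer $L+1$ the reward is $\mathbf{1}\{a=o\}$. Thus $o$ is the optimal action, and a mistake at layer $h\le L$ costs $t$ and flips $x_h$. The behavior policy enters with probability $\beta=2/C$ and is uniform elsewhere.

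A naming is specified by $\xi=(i_1,\dots,i_m,b)\in[N]^m\times\{\pm1\}$ and by serial numbers. Component $(j,i)$ is \emph{swapped} if $i=i_j$ and \emph{ordinary} otherwise. A main state of layer $h\le L$ gets the \emph{label} $(h,j,i,u,u')$, where
\begin{equation}\label{eq:label}
(u,u')=\begin{cases}(o,\,-ox_h)&\text{in an ordinary component},\\(-ox_h,\,o)&\text{in a swapped component}.\end{cases}
\end{equation}
A main state of layer $L+1$ gets the label $(L+1,j,i,F,u)$, where
\[
F=\mathbf{1}\Big\{\sum_{h=1}^Lx_h\le-\frac L2\Big\},\qquad u=\begin{cases}o&\text{if }F=0,\\ bo&\text{if }F=1.\end{cases}
\]
The number of states with a given label is at least $K$ and does not depend on $\xi$. We number these states $1,2,\dots$ in an arbitrary order. The \emph{name} of a state is its label together with this serial number, and the learner sees only names. Let $\mathcal{I}$ be the family of all instances obtained in this way. They share a state space, a behavior policy, and an occupancy $\mu$.

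\begin{lemma}[Every target is realizable]\label{lem:sym}
Every $I\in\mathcal{I}$ has $C^{\pi^*}=C$. For every target $\Phi$, the function $\Phi_I$ depends on $I\in\mathcal{I}$ only through $\xi$. Hence $\Theta=\{\Phi_I:I\in\mathcal{I}\}$ has at most $2N^m$ members.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sym}.
\end{IEEEproof}

The learner now faces a dilemma. In ordinary components it must mostly play $u$, or it loses order $tL$. In a swapped component, playing $u$ sets $x_h=-1$. Doing so repeatedly leads to a state with $F=1$, which is absent from the data and at which the optimal action is unknown. This loses order $1/N$. Telling the two kinds of component apart takes order $CmN/(t^2L)$ trajectories, and setting $tL\asymp1/N\asymp\epsilon$ gives the following bound.

\begin{theorem}[Lower bound for every realizability assumption]\label{thm:lower}
Let $C\ge2$, $\epsilon\in(0,1/256]$, and let $m\ge1$ and $H\ge48\log(m/\epsilon)$ be integers. There is a finite family of two-action instances of horizon $H$, each with $C^{\pi^*}=C$, that has the following properties.
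\begin{enumerate}
\item For every target $\Phi$, one class $\Theta$ with $\log|\Theta|\le m\log(1/\epsilon)$ contains $\Phi_I$ for every $I$ in the family.
\item Every learner, even one that knows the family, that uses
\[
n\le10^{-7}\,\frac{CHm}{\epsilon^3}
\]
trajectories returns a policy $\hat\pi$ whose expected suboptimality $J(\pi^*)-J(\hat\pi)$ exceeds $\epsilon$ on some instance of the family.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Completeness under the Bellman optimality operator does not help. In every member of $\mathcal{I}$, the function $V^*$ is the same: it is zero on the chain and constant on each main layer. The backup of any function in the class $\{Q^*_I:I\in\mathcal{I}\}$ is therefore the true $Q^*$. So this class is complete, and it has at most $2N^m$ members.

The bound also extends to discounted MDPs with independent transitions. Append a zero-reward absorbing state and take $\gamma=1-1/H$. The symmetries persist, each trajectory supplies one transition drawn from the discounted occupancy of $\pD$, and each loss shrinks by a factor of at most $e$.

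\subsection{Sample Complexity Upper Bound}
By Thm.~\ref{thm:perf}, it remains to bound $D(w)$ for an accepted candidate. We first pass from sample averages to expectations.

\begin{lemma}[Validity of the tests]\label{lem:tests}
Suppose $\theta^*\in\Theta$. With probability at least $1-\delta$, $\theta^*$ is accepted, and every statistic $Z$ of every accepted candidate satisfies
\begin{equation}\label{eq:pop}
\E Z\le4\sqrt{\frac{\ell\,\E Z^2}{n}}+\frac{30BH\ell}{n}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tests}.
\end{IEEEproof}

The statistics $Z_1$ and $Z_2$ test the saddle point conditions of \eqref{eq:lp}. The variance of $Z_2$ depends on $v-v^*$, which these two tests do not control. The other three control the positive part of $v-v^*$ under the weight $w$, and its negative part under $w^*$. This gives an error of order $1/n$.

\begin{lemma}[Density ratio error]\label{lem:ratio}
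If the statistics of $(v,w)$ against $\theta^*$ satisfy \eqref{eq:pop}, then
\[
D(w)\le10^4\,\frac{CH^3\ell}{\alpha^2n}+2H\alpha^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ratio}.
\end{IEEEproof}

\begin{theorem}[Upper bound with two realizable functions]\label{thm:upper}
There are universal constants $c_0,c_1>0$ such that the following holds. Let $\epsilon\in(0,1]$ and $\alpha=c_0\epsilon/(H\log(eCH/\epsilon))$. Suppose that $\theta^*\in\Theta$ and
\[
n\ge c_1\,\frac{CH^6}{\epsilon^3}\,\log^2\Big(\frac{eCH}{\epsilon}\Big)\log\Big(\frac{2H|\Theta|}{\delta}\Big).
\]
Then, with probability at least $1-\delta$, the returned policy satisfies $J(\pi_w)\ge J(\pi)-\epsilon$ for every $\pi$ with $C^\pi\le C$.
\end{theorem}
\begin{IEEEproof}
For small $c_0$ we have $H\alpha\log(1+B/\alpha^2)\le\epsilon/3$, so \eqref{eq:alpha} holds. On the event of Lemma~\ref{lem:tests}, some candidate is accepted, and Lemma~\ref{lem:ratio} and Thm.~\ref{thm:perf} give
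\[
J(\pi)-J(\pi_w)\le\frac\epsilon3+208H^2\alpha^2+104\cdot10^4\,\frac{CH^4\ell}{\alpha^2n}.
\]
The last two terms are each at most $\epsilon/3$ when $c_0$ is small and $c_1$ is large.
\end{IEEEproof}

\begin{corollary}[Optimal exponent]\label{cor:tight}
Let $C,\epsilon,m$ be as in Thm.~\ref{thm:lower} and $H=\lceil48\log(m/\epsilon)\rceil$. For a target $\Phi$, let $n(\Phi)$ be the least $n$ with which some learner has expected suboptimality at most $\epsilon$ whenever $C^{\pi^*}\le C$, $\Phi_I\in\Theta$, and $\log|\Theta|\le m\log(1/\epsilon)$. Then $\min_\Phi n(\Phi)$ equals $Cm/\epsilon^3$ up to factors polylogarithmic in $Cm/\epsilon$, and the target $\theta^*$ attains this order.
\end{corollary}
\begin{IEEEproof}
The lower bound is Thm.~\ref{thm:lower}. For the upper bound, apply Thm.~\ref{thm:upper} with accuracy $\epsilon/2$ and $\delta=\epsilon/(2H)$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conc}
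Under single-policy concentrability, two realizable functions give the sample complexity exponent three, and no collection of targets gives a smaller one. The parametric rate needs something more, such as wider coverage, a model class, or assumptions about the learner's own candidates. We have not determined the optimal power of the horizon, which our bounds place between one and six. Our algorithm also compares all pairs of candidates, and we do not know whether one that only solves an empirical saddle point problem can match it.

\appendix

\subsection{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}
\begin{IEEEproof}
Since $\psi'\ge0$, recursion \eqref{eq:dual} gives $0\le v^*\le H-h+1$ on layer $h$. It also gives $e^*\le\psi'(w^*)$ on the support of $\mu$.

By first-order optimality, $w^*$ maximizes the linear function $G(w)=\sum_h\E[w_h(r_h-\psi'(w^*_h))]$ over the feasible set of \eqref{eq:lp}. Summation by parts gives
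\[
G(w)=\E v^*_1-\sum_h\E\big[w_h(\psi'(w^*_h)-e^*_h)\big]-\sum_h\E\big[(\inn_w-\out_w)(s_h)\,v^*_h\big].
\]
For feasible $w$, both integrands are nonnegative. Consider the policy that stops where $v^*=0$ and otherwise plays a maximizing action in \eqref{eq:dual}. Its density ratio is feasible and makes both integrands vanish. They must therefore vanish for the maximizer $w^*$ too, which proves the two equality conditions.

Finally, where $w^*>0$ we have $H(w^*/(2C)-1)\le\psi'(w^*)=e^*\le H$, so $w^*\le4C$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:perf}}\label{app:perf}
\begin{IEEEproof}
Let $\Lambda=\sum_h\E[w^*_h\psi'(w^*_h)]$.

\emph{Step 1: the comparator.} Put $\lambda=H(w^*/(2C)-1)^+$. This vanishes unless $w^*>2C$, so $C\lambda\le\frac12w^*\psi'(w^*)$. Telescoping, Lemma~\ref{lem:kkt}, and $d^\pi\le C\mu$ give
\begin{align}
J(\pi)=\E v^*_1+\sum_h\E_\pi e^*_h
&\le\E v^*_1+H\alpha\log(1+B/\alpha^2)+C\sum_h\E\lambda_h\nonumber\\
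&\le\E v^*_1+H\alpha\log(1+B/\alpha^2)+\Lambda/2.\label{eq:comp}
\end{align}

\emph{Step 2: two processes with a common stopping rule.} At state $s$, continue with probability $\out_{w^*}(s)/\inn_{w^*}(s)$, taken to be $1$ if $\inn_{w^*}(s)=0$, and stop otherwise. Let $T$ be the step at which the process stops, with $T=H+1$ if it never does. By Lemma~\ref{lem:kkt}, $v^*(s_T)=0$.

Let $\Pp_*$ and $\Pp_w$ be the laws obtained by playing $\pi_{w^*}$ and $\pi_w$ until stopping. Both stay in the support of $\mu$. By induction on the layer, $\Pp_*$ plays $a$ at $s$ with probability $\mu(s,a)w^*(s,a)$. Hence, under $\Pp_*$, every played pair has $e^*=\psi'(w^*)\ge0$, and $\E_*\sum_{h<T}e^*_h=\Lambda$.

Define
\[
\chi(s)=\sum_a\Big(\sqrt{\pi_{w^*}(a|s)}-\sqrt{\pi_w(a|s)}\Big)^2,\qquad \Delta=\E_*\sum_{h<T}\chi(s_h).
\]
Nonzero vectors satisfy $\|x\|\,\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|$. Apply this to $x=\sqrt{\mu w^*}(s,\cdot)$ and $y=\sqrt{\mu w}(s,\cdot)$ to get $\|x\|^2\chi(s)\le4\|x-y\|^2$. This last inequality also holds if $x$ or $y$ is zero, because $\chi\le2$. Summing over $s$ gives $\Delta\le4D(w)$.

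\emph{Step 3: the likelihood ratio rarely leaves $[1/2,2]$.} This step is a stopped form of the subadditivity of squared Hellinger distance \cite{jayram}. Let $\sigma$ be the first step $h<T$ at which
\[
\prod_{l\le h}\frac{\pi_w(a_l|s_l)}{\pi_{w^*}(a_l|s_l)}\notin[1/2,2],
\]
with $\sigma=\infty$ if there is none. Cut each path just after $a_\sigma$, and follow the affinity $\sum_g\sqrt{\Pp_*(g)\Pp_w(g)}$ as the partial paths $g$ are extended. It starts at $1$. Transitions and stopping decisions leave it unchanged, since they are common to the two laws. Choosing an action after an uncut path $g$ that ends at $s$ lowers it by
\[
\tfrac12\sqrt{\Pp_*(g)\Pp_w(g)}\,\chi(s)\le\tfrac{\sqrt2}{2}\,\Pp_*(g)\chi(s).
\]
So $\sum_g\big(\sqrt{\Pp_*(g)}-\sqrt{\Pp_w(g)}\big)^2\le\sqrt2\Delta$, where the sum is over the final paths. A path with $\sigma<\infty$ contributes at least $(1-2^{-1/2})^2\ge1/12$ times the larger of its two probabilities. Therefore
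\[
\Pp_*(\sigma<\infty)\le17\Delta,\qquad\Pp_w(\sigma<\infty)\le17\Delta .
\]

\emph{Step 4: the learner.} Let $R=\min\{\sigma,T\}$. The event $\{h<R\}$ is decided before $r_h$ and $s_{h+1}$ are drawn. Since rewards are nonnegative,
\[
J(\pi_w)\ge\E_w\sum_{h<R}r_h=\E v^*_1+\E_w\sum_{h<R}e^*_h-\E_wv^*(s_R).
\]
The last expectation is at most $17H\Delta$. On $\{h<R\}$, the two laws of the path up to $a_h$ are within a factor of two of each other, and so $e^*_h\ge0$ under both. Thus
\[
\E_w\sum_{h<R}e^*_h\ge\frac12\E_*\sum_{h<R}e^*_h=\frac\Lambda2-\frac12\E_*\sum_{\sigma\le h<T}e^*_h .
\]
Telescoping from step $\sigma$ gives
\[
\E_*\sum_{\sigma\le h<T}e^*_h=\E_*\Big[\mathbf{1}\{\sigma<\infty\}\Big(\sum_{\sigma\le h<T}r_h-v^*(s_\sigma)\Big)\Big]\le17H\Delta .
\]
Hence $J(\pi_w)\ge\E v^*_1+\Lambda/2-26H\Delta$. Subtract this from \eqref{eq:comp} and use $\Delta\le4D(w)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}
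\begin{IEEEproof}
The optimal policy enters and then plays $o$. For fixed $a$ and $o$, the update of $x$ is a bijection, and neither $\pi^*$ nor $\pD$ looks at $x$. So under both policies, given entry, the state is uniform on each main layer. The ratio $d^{\pi^*}/\mu$ is then $2/\beta=C$ at optimal pairs of the main part, $1/\beta$ at the entry pair, and zero elsewhere.

Let $I_0$ be the instance before naming. Take a permutation $\varsigma$ of $[m]\times[N]\times[K]$ and a vector $y\in\{\pm1\}^L$. On every main layer apply
\[
(j,i,z,x,o)\mapsto\big(\varsigma(j,i,z),\,x\odot y,\,o\big),
\]
where $\odot$ is the coordinatewise product, and fix all other states. Multiplication by $y$ commutes with flipping a coordinate. The rewards depend only on the layer and on $(o,a)$. The entry distribution is uniform, and so is $\pD$ on the main part. This map is therefore an isomorphism from $I_0$ to itself.

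Any two main states with the same layer and the same $o$ are related by such a map. By Definition~\ref{def:target}, there are functions $\phi_h$ with $\Phi_{I_0}(s,a)=\phi_h(o,a)$ on main layer $h$.

Each $I\in\mathcal{I}$ is isomorphic to $I_0$ through its naming, so the same formula holds for $\Phi_I$. The value of $o$ is determined by the label and $\xi$. For $h\le L$, it is $u$ in an ordinary component and $u'$ in a swapped one. In the last layer, it is $u$ if $F=0$ and $bu$ if $F=1$. Outside the main part, $\Phi_I=\Phi_{I_0}$. Hence $\Phi_I$ depends only on $\xi$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
A learner may discard data, so take $n=\lfloor10^{-7}CHm/\epsilon^3\rfloor$. Use the family $\mathcal{I}$ with
\[
N=\Big\lfloor\frac1{8\epsilon}\Big\rfloor,\qquad t=\frac4{NL},\qquad K=\Big\lceil\frac{2(n+1)^2H^2}{\epsilon}\Big\rceil .
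\]
Then $N\ge32$, $N\ge1/(9\epsilon)$, and $L\ge H/2$. The assumptions give
\begin{equation}\label{eq:params}
n\beta\le\frac{mN^3L}{2048},\qquad L\ge16\log(mN^3).
\end{equation}
Since $2N^m\le\epsilon^{-m}$, Lemma~\ref{lem:sym} proves the claims about coverage and realizability.

Draw $\xi$ and the orderings of the serial numbers uniformly and independently. Consider the $n$ logged episodes followed by one \emph{test episode} played by the learner's policy. It suffices to show that the expected loss $J(\pi^*)-\sum_hr_h$ of the test episode exceeds $\epsilon$. We may assume that the learner enters, since not entering earns zero.

\emph{Step 1: serial numbers are uninformative.} Reveal each serial number when its state is first visited. It is then uniform among the unused numbers for that label. In the \emph{ideal experiment}, we instead display at each visit an independent number that is uniform among all numbers for the label.

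The two experiments can be coupled to agree unless two episodes share the coordinate $z$, or an independent draw repeats an earlier draw for the same label. Every label has at least $K$ numbers, so this has probability at most $(n+1)^2H/K$. The expected returns therefore differ by at most $\epsilon/2$.

From now on we work in the ideal experiment, where serial numbers amount to private randomness of the learner. We show that the expected loss there is at least $2\epsilon$.

\emph{Step 2: the law of the labels.} Before layer $h$, the coordinate $x_h$ has been neither changed nor used. Also, $o$ is drawn afresh. By \eqref{eq:label}, the pair $(u_h,u'_h)$ is thus uniform on $\{\pm1\}^2$ given the past, for every $\xi$ and every policy. Similarly, $u_{L+1}$ is uniform given the past, $F$, and $\xi$.

Before the action at layer $h\le L$, we have $x_h=-u_hu'_h$. After it, $x_h=-a_hu'_h$ in an ordinary component and $x_h=-a_hu_h$ in a swapped one.

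Let $W$ be the number of layers $h\le L$ at which the test episode has $a_h\ne u_h$, and let $E=\{W>L/4\}$. The expected loss is the expected sum of the action gaps, which are $t$ for a mistake in layers $1,\dots,L$ and $1$ in the last layer. In an ordinary component, on $E$, this sum is at least $tL/4=1/N$. In a swapped component, on $E^c$, the final vector has $\sum_hx_h=2W-L\le-L/2$, so $F=1$.

The test component is swapped with probability $1/N\le1/2$. Let $\Pp_1$ and $\Pp_0$ denote the laws given that it is swapped and ordinary, respectively. Then
\begin{equation}\label{eq:loss}
\text{expected loss}\ \ge\ \frac1{2N}\Pp_0(E)+\frac1N\Pp_1\big(E^c,\ a_{L+1}\ne bu_{L+1}\big).
\end{equation}

\emph{Step 3: the log rarely contains $F=1$.} In a logged episode that enters, the final vector $x$ is uniform. By Hoeffding's inequality, $F=1$ has probability at most $e^{-L/8}$.

Define a \emph{censored experiment} in which the last step of each such logged episode always shows $F=0$, a uniform $u$, a uniform action $a$, and the reward $\mathbf{1}\{a=u\}$. The test episode is not censored. Let $\tilde\Pp_0$ and $\tilde\Pp_1$ be the resulting laws. By \eqref{eq:params}, each is within total variation distance
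\[
n\beta e^{-L/8}\le\frac{Le^{-L/16}}{2048}\le\frac1{12}
\]
of its uncensored version.

Under $\tilde\Pp_1$, the sign $b$ is independent of everything that the learner sees before its last action. So $\tilde\Pp_1(E^c,\ a_{L+1}\ne bu_{L+1})=\tilde\Pp_1(E^c)/2$, and \eqref{eq:loss} gives
\begin{equation}\label{eq:loss2}
\text{expected loss}\ \ge\ \frac1{2N}\Big(\tilde\Pp_0(E)+\tilde\Pp_1(E^c)-\frac14\Big).
\end{equation}

\emph{Step 4: a swap cannot be detected.} Fix the test component $(j,i)$, an index $i'\ne i$, and all coordinates of $\xi$ other than $i_j$. Compare the hypotheses $i_j=i$ and $i_j=i'$. The observation consists of the censored log and the first $L$ main steps of the test episode, which together determine $E$.

By Step 2, the conditional laws of labels and actions given the past are the same under both hypotheses. Only rewards in layers $1,\dots,L$ of components $(j,i)$ and $(j,i')$ can have different conditional laws. Each such reward has Kullback-Leibler divergence at most $t\log\frac{1+t}{1-t}\le4t^2$. The expected number of these rewards is $L(2n\beta/(mN)+1)$. By the chain rule and \eqref{eq:params}, the total divergence is at most
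\[
\frac{64}{N^2L}\Big(\frac{N^2L}{1024}+1\Big)\le\frac18 .
\]
By Pinsker's inequality, the two probabilities of $E$ differ by at most $1/4$. Averaging over the fixed quantities gives $\tilde\Pp_0(E)+\tilde\Pp_1(E^c)\ge3/4$.

By \eqref{eq:loss2}, the expected loss in the ideal experiment is at least $1/(4N)\ge2\epsilon$. By Step 1, the loss averaged over $\mathcal{I}$ is at least $3\epsilon/2$, so it exceeds $\epsilon$ on some instance.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}
\begin{IEEEproof}
We first show that all statistics of $\theta^*$ have nonpositive mean. Write $\rho^*_h$ and $\kappa^*_h$ for its residuals. Lemma~\ref{lem:kkt} says that
\begin{align}
\E[\rho^*_h\mid s_h,a_h]&\le0,\quad\text{with equality if }w^*_h>0,\label{eq:c1}\\
\E[\kappa^*_h\mid s_h]&\ge0,\quad\text{with equality if }v^*_h>0.\label{eq:c2}
\end{align}
Every rival has $w'\ge0$, so \eqref{eq:c1} handles $Z_1$, $Z_3$, and $Z_4$. Every rival has $v'\ge0$, so $v^*-v'$ is positive only where $v^*>0$. Then \eqref{eq:c2} handles $Z_2$ and $Z_5$.

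By \eqref{eq:alpha}, $0\le\psi'\le2H$ on $[0,B]$. Hence $|\rho_h|\le3H$ for every candidate, and every statistic is bounded in absolute value by $Y=3BH$.

We use Bernstein's inequality \cite{blm} in the following form. If $|X-\E X|\le R$, then with probability at least $1-2e^{-\ell}$,
\[
|\hat\E X-\E X|\le\sqrt{2\ell\,\E X^2/n}+2R\ell/(3n).
\]
Apply this to $Z$ and $Z^2$ for each of the $5H|\Theta|^2$ statistics, using $\E Z^4\le Y^2\E Z^2$. With probability at least $1-\delta$, all of them satisfy
\[
|\hat\E Z-\E Z|\le\sqrt{\frac{2\ell\,\E Z^2}{n}}+\frac{2Y\ell}{n},\qquad
|\hat\E Z^2-\E Z^2|\le\frac{\E Z^2}{2}+\frac{2Y^2\ell}{n}.
\]
If $\E Z\le0$, these imply $\hat\E Z\le2(\ell\,\hat\E Z^2/n)^{1/2}+5Y\ell/n$, which is \eqref{eq:accept}. So $\theta^*$ is accepted. Conversely, together with \eqref{eq:accept} they imply
\[
\E Z\le(\sqrt6+\sqrt2)\sqrt{\frac{\ell\,\E Z^2}{n}}+(7+2\sqrt2)\frac{Y\ell}{n},
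\]
which gives \eqref{eq:pop}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
\begin{IEEEproof}
Here $f=v-v^*$, and $\|X\|=(\E X^2)^{1/2}$. Put
\[
\eta=H\sqrt{B\ell/n},\qquad g_h=\psi'(w_h)-\psi'(w^*_h),\qquad M_h=\E[(w_h-w^*_h)g_h]\ge0,\qquad M=\sum_hM_h .
\]
Note that
\begin{equation}\label{eq:diff}
\rho_h-\rho^*_h=f_{h+1}-f_h-g_h,\qquad \kappa_h^2\le B(w_{h-1}+w_h).
\end{equation}

We need three facts about $\psi$. For $0\le x\le y\le B$, let $q=(y-x)(\psi'(y)-\psi'(x))$. Then
\begin{equation}\label{eq:psi}
x\big(\psi'(y)-\psi'(x)\big)^2\le3Hq,\qquad (y-x)^2\le\frac{2Bq}{\alpha},\qquad (\sqrt y-\sqrt x)^2\le\frac q{2\alpha}+2\alpha^2 .
\end{equation}
The first holds because $x(\psi'(y)-\psi'(x))\le(\alpha+2H)(y-x)$. The second holds because $\psi'$ has slope at least $\alpha/(2B)$ on $[0,B]$. For the third, put $\bar x=x+\alpha^2$ and $\bar y=y+\alpha^2$. Then $q\ge\alpha(\bar y-\bar x)\log(\bar y/\bar x)\ge4\alpha(\sqrt{\bar y}-\sqrt{\bar x})^2$, while $\sqrt y-\sqrt x\le\sqrt{\bar y}-\sqrt{\bar x}+\alpha$.

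We also use that $X^2\le pX+p'$ implies $X\le p+\sqrt{p'}$ for $p,p'\ge0$.

\emph{Step 1: the positive part of $f$ under $w$.} Let
\[
A_h=\|\sqrt{w_{h-1}}\,f_h^+\|,\qquad \bar A_h=\|\sqrt{w_h}\,f_h^+\|,\qquad A_{H+1}=0 .
\]
Inequality \eqref{eq:pop} for $Z_{3,h}$ gives $-\E[w_hf_h^+\rho_h]\le12\eta\bar A_h+30\eta^2$. By \eqref{eq:c1}, $\E[w_hf_h^+\rho^*_h]\le0$. Adding these and using \eqref{eq:diff},
\[
\bar A_h^2\le\E[w_hf_h^+f_{h+1}^+]+\E[w_hf_h^+g_h^-]+12\eta\bar A_h+30\eta^2 .
\]
Now $g_h^->0$ only when $w_h<w^*_h$, so \eqref{eq:psi} gives $\E[w_h(g_h^-)^2]\le3HM_h$. By the Cauchy-Schwarz inequality,
\[
\bar A_h\le A_{h+1}+\sqrt{3HM_h}+18\eta .
\]
Inequality \eqref{eq:pop} for $Z_{5,h}$, together with \eqref{eq:diff}, gives $A_h^2-\bar A_h^2\le4\eta(A_h+\bar A_h)+30\eta^2$. This implies $A_h\le\bar A_h+10\eta$. Backward induction and $\sum_h\sqrt{M_h}\le\sqrt{HM}$ then show that
\[
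A_h,\ \bar A_h\ \le\ U:=H\big(\sqrt{3M}+28\eta\big)\qquad\text{for all }h .
\]

\emph{Step 2: the negative part of $f$ under $w^*$.} The function $f^-$ is positive only where $v^*>0$. By \eqref{eq:c2}, we may therefore define
\[
A^*_h=\|\sqrt{w^*_{h-1}}\,f_h^-\|=\|\sqrt{w^*_h}\,f_h^-\|,\qquad A^*_{H+1}=0 .
\]
Inequality \eqref{eq:pop} for $Z_{4,h}$ gives $\E[w^*_hf_h^-\rho_h]\le12\eta A^*_h+30\eta^2$. By \eqref{eq:c1}, $\E[w^*_hf_h^-\rho^*_h]=0$. Subtracting and using \eqref{eq:diff},
\[
(A^*_h)^2\le\E[w^*_hf_h^-f_{h+1}^-]+\E[w^*_hf_h^-g_h^+]+12\eta A^*_h+30\eta^2 .
\]
Here $g_h^+>0$ only when $w^*_h<w_h$, so $\E[w^*_h(g_h^+)^2]\le3HM_h$. As before, $A^*_h\le A^*_{h+1}+\sqrt{3HM_h}+18\eta$, and hence $A^*_h\le U$.

\emph{Step 3: monotonicity.} Multiply the identity in \eqref{eq:diff} by $w^*_h-w_h$ and sum by parts, using $w_0=w^*_0$ and $f_{H+1}=0$. This gives
\[
M=\sum_h\E\big[Z_{1,h}+Z_{2,h}\big]+\sum_h\E\big[(w_h-w^*_h)\rho^*_h-\kappa^*_hf_h\big].
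\]
The second sum consists of statistics of $\theta^*$ against $(v,w)$, so it is nonpositive by \eqref{eq:c1} and \eqref{eq:c2}.

Let $\omega_h=\|w_h-w^*_h\|$. By \eqref{eq:psi}, $\sum_h\omega_h\le\sqrt{2BHM/\alpha}$. We have $\|Z_{1,h}\|\le3H\omega_h$. Also
\[
Z_{2,h}=\kappa_hf_h^+-\kappa^*_hf_h^--(\kappa_h-\kappa^*_h)f_h^- ,
\]
so Steps 1 and 2 give $\|Z_{2,h}\|\le2\sqrt{2B}\,U+H(\omega_{h-1}+\omega_h)$. Applying \eqref{eq:pop} to these $2H$ statistics,
\[
M\le20\eta\sqrt{2HM/\alpha}+12\eta U+60\eta^2\le50\eta\sqrt{HM/\alpha}+400H\eta^2/\alpha ,
\]
where the last step uses $H\alpha\le1$. Therefore $M\le4900H\eta^2/\alpha$.

Finally, the third inequality in \eqref{eq:psi} gives
\[
D(w)\le\frac{M}{2\alpha}+2H\alpha^2\le\frac{2450H\eta^2}{\alpha^2}+2H\alpha^2 .
\]
Substituting $\eta^2=4CH^2\ell/n$ completes the proof.
\end{IEEEproof}

\end{document}
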